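# When pseudo-labels certify themselves: the exact minimax error of Unsupervised Domain Adaptive Re-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Labeling is the standard approach to Unsupervised Domain Adaptive (UDA) Re-Identification (re-ID). Its known guarantees assume that pseudo-label errors are random noise, or that the target resembles the source. We show that the problem is governed by another object: the law $\nu$ of the number of images per identity. We attach to it a number $w(\nu)\in[0,1]$, its *Poisson mass*, and prove three results. (i) The cluster-size histogram of a pseudo-labeling bounds its false links, for every VC class, clustering algorithm and target distribution. (ii) At domain discrepancy $\eta$, the minimax error of realizable UDA re-ID converges to exactly $\min\{\eta,w(\nu)\}$. Source labels therefore help if and only if $\eta<w(\nu)$. (iii) Re-ID can be learned with no labels if and only if $w(\nu)=0$, a condition that we make explicit, and a single learner covers all such laws. With at most $\ell$ images per identity, $n$ identities and VC dimension $d$, the optimal label-free rate is $(d/n)^{1/\ell}$ up to a logarithm.

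## 1 Introduction

A Pseudo-Labeling method clusters the unlabeled target images, discards outliers, trains a model to reproduce the clusters, and repeats. Such a loop can settle on clusters that the model reproduces perfectly and that are wrong. Dubourvieux et al. [1] asked under which conditions it is effective, and when the labeled source data is still useful once pseudo-labels are available.

Their learning bound leaves both questions open. It assumes that pseudo-label errors are independent of the images given the true label, whereas clustering errors are computed from the images. It also measures the error on a random pair. Among $n$ identities, always answering "different" already has error $O(1/n)$ on that scale.

We count errors relative to the number of true links, and we use no noise model. The starting point is that different identities are independent. If a model tends to merge an image with strangers, then the number of strangers is roughly Poisson. False links therefore leave a Poisson component in the cluster-size histogram. They can be hidden only to the extent that the true size law $\nu$ has such a component, and $w(\nu)$ measures that extent.

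We make three contributions:

1. A learning bound on false links with no noise term, no discrepancy term and no realizability assumption (Theorem 1).
2. The exact value of source labels (Theorem 2). Over all learners,
$$\text{minimax target error}\ \longrightarrow\ \min\{\eta,\ w(\nu)\}.$$
3. A characterization of the laws $\nu$ for which no labels are needed (Corollary 1), and the optimal exponent for identities of bounded size (Theorem 3).

The cap $w(\nu)$ has no counterpart in classification, where unlabeled data cannot distinguish a classifier from its negation.

Sec. 2 discusses earlier work and Sec. 3 sets up the model. The learning bound is established in Sec. 4 and the minimax results in Sec. 5. Sec. 6 interprets them as good practices.

## 2 Related Work

### 2.1 Theory of Pseudo-Labeling and UDA re-ID.

Song et al. [2] prove learnability of UDA re-ID under covariate shift, a probabilistic Lipschitz condition and a weight-ratio condition. The bound of [1] combines the discrepancy theory of Ben-David et al. [3] with the noise model of Natarajan et al. [4]. For classification, self-training has been analyzed under expansion assumptions [5], and the limits of transfer are studied in [6, 7]. Our learning bound makes none of these assumptions. Aligning distributions of similarities is an established practice [8], and our results say exactly when aligning cluster sizes is enough.

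### 2.2 Matching without labels.

The closest work is in record linkage. Blakely and Salmond [9] estimate false links from duplicate links. Dasylva et al. [10] model the number of neighbours of a record as a finite mixture of Bernoulli-plus-Poisson laws, and prove that this mixture is identifiable. The idea of detecting false links through their Poisson counts comes from this literature. It treats a fixed rule on two duplicate-free files. We treat all size laws with a finite second moment, allow the rule to be trained on the same data, and obtain a matching lower bound.

Johndrow et al. [11] study the limits of entity resolution in parametric mixtures, and Jiao et al. [12] the detection of a hidden matching with a known joint law. Chen et al. [13] learn from hidden correspondences with the help of a given candidate graph. Khazem [14] controls false accepts using calibration images of distinct identities, and stresses the role of hubs, which we must also handle.

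Our proofs borrow the ghost sample of Vapnik and Chervonenkis [15] and a thinning argument of Rödl and Ruciński [16]. Lemma 3 is related to Kingman's paintbox representation [17]. See [18] for Sauer's lemma, McDiarmid's inequality and the VC bound.

## 3 Notations and concepts for Pseudo-Labeling without a noise model

### 3.1 Identities, pseudo-labels and errors.

Each image comes from one of $c$ cameras. The *type* of a nonempty finite family of images is its vector of counts per camera. Types form the set $K=\mathbb N^c\setminus\{0\}$, and $|k|$ denotes the total count.

An *identity* is a random nonempty finite list of images, which may depend on each other in any way. A *domain* is the law of an identity. Its *design* $\nu$ is the law of the identity's type. For $\mu:K\to\mathbb R$, let
$$\|\mu\|=\sum_k|k|^2|\mu(k)|,\qquad Q(\mu)=\sum_k\binom{|k|}{2}\mu(k).$$
All designs satisfy $\|\nu\|<\infty$ and $Q(\nu)>0$. The target sample consists of the images of $n$ independent identities, in random order. In limits, the designs are fixed, while the domains and the hypothesis class may vary with $n$.

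A *verifier* is a symmetric $\{-1,1\}$-valued function $h$ of two images. It *links* them if its value is $1$. The class $\mathcal H$ of verifiers has VC dimension at most $d$, where $d\ge1$. We take it countable to avoid measurability issues.

**Definition.** A *pseudo-labeling* $\pi$ is a family of disjoint nonempty clusters of sample images. The remaining images are *outliers*. A verifier *fits* $\pi$ if it links two non-outliers exactly when they share a cluster. We call $\pi$ *fitted* if some $h\in\mathcal H$ fits it. The *histogram* $\nu_\pi(k)$ is the number of clusters of type $k$, divided by $n$.

Fitted pseudo-labelings describe the fixed points of the training loop, whatever the clustering algorithm and the outlier filter. The partition into true identities is denoted by $\pi^*$.

A learner outputs a set of pairs of images. For a pseudo-labeling, these are the pairs inside clusters. Let $\mathrm{FP}$ count the output pairs with different identities, and $\mathrm{FN}$ the same-identity pairs that are not output. The error is
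$$\mathrm{err}=\frac{\max\{\mathrm{FP},\mathrm{FN}\}}{nQ(\nu)},$$
where $nQ(\nu)$ is the expected number of true links. Counting pairs gives
$$\mathrm{FP}(\pi)-\mathrm{FN}(\pi)=n\big(Q(\nu_\pi)-Q(\nu_{\pi^*})\big).\tag{1}$$

### 3.2 The domain gap.

The source provides $m$ labeled identities from a domain with a fixed design $\nu_S$. For each domain, define the law $\mathcal D^+$ of a same-identity pair: $\mathcal D^+(E)$ is proportional to the expected number of pairs of an identity that lie in $E$. We apply the $\mathcal H\Delta\mathcal H$-distance of [1, 3] to these laws.

**Definition.** An instance is *$\eta$-admissible* if some $h^*\in\mathcal H$ is almost surely correct on all pairs in a sample from either domain, and
$$\sup_{h,h'\in\mathcal H}\big|\mathcal D_S^+(h\ne h')-\mathcal D_T^+(h\ne h')\big|\le\eta .$$

Taking $h'=h^*$ gives
$$\mathcal D_T^+(h=-1)\le\mathcal D_S^+(h=-1)+\eta.\tag{2}$$
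The value $\eta=1$ puts no restriction on the gap.

### 3.3 The Poisson mass of a design.

The true identities cut a cluster into *pieces*. The *composition* of the cluster is $N=(N_a)_{a\in K}$, where $N_a$ counts its pieces of type $a$. The cluster has type $\tau(N)=\sum_aN_aa$, and its number of false links is
$$f(N)=\frac12\Big[\Big(\sum_a|a|N_a\Big)^2-\sum_a|a|^2N_a\Big].$$
We write $e_a$ for the composition with a single piece, of type $a$.

Let $\Lambda$ be the set of $\lambda\in[0,\infty)^K$ with $|\lambda|=\sum_a\lambda_a<\infty$. Let $\mathrm{Poi}_\lambda$ be the law of $N$ with independent Poisson coordinates of means $\lambda_a$. Let $p_\lambda$ be the resulting compound Poisson law of $\tau(N)$. With $s(\lambda)=\sum_a|a|\lambda_a$, the Poisson factorial moments give
$$\mathbb E_{\mathrm{Poi}_\lambda}f(N)=\tfrac12s(\lambda)^2.\tag{3}$$

**Definition.** For $\mu\ge0$ with $\|\mu\|<\infty$, let
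$$W(\mu)=\sup\Big\{\frac12\int s(\lambda)^2\,d\omega(\lambda)\ :\ \int p_\lambda(k)\,d\omega(\lambda)\le\mu(k)\ \text{ for all }k\in K\Big\},$$
where $\omega$ ranges over measures on $\Lambda\setminus\{0\}$. The *Poisson mass* of a design is $w(\nu)=W(\nu)/Q(\nu)$.

**Lemma 1 (L1).**

(a) $W(\mu)\le Q(\mu)$.

(b) The supremum is unchanged if $\omega$ must consist of finitely many atoms, each at a finitely supported $\lambda$.

(c) $W(\mu)=0$ if and only if
$$\inf_{r\ge1}\big(r!\,\mu(ra)\big)^{1/r}=0\quad\text{for every }a\in K.\tag{4}$$

*Proof.* Part (a) follows from (3) and $f(N)\le\binom{|\tau(N)|}2$.

For (b), take a feasible $\omega$. It satisfies $\int|\lambda|\,d\omega\le\int s\,d\omega\le\sum_k|k|\mu(k)<\infty$. Put $\lambda^{(j)}_a=\min\{j,2^{-j}\lfloor2^j\lambda_a\rfloor\}$ for $|a|\le j$, and $\lambda^{(j)}_a=0$ otherwise. This rounding takes finitely many values. Give each nonzero value $\theta$ the finite weight
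$$\int_{\{\lambda^{(j)}=\theta\}}e^{-|\lambda-\theta|}\,d\omega(\lambda).$$
Since $p_\lambda\ge e^{-|\lambda-\theta|}p_\theta$ whenever $\theta\le\lambda$, the new measure is feasible. As $j\to\infty$, its objective tends to that of $\omega$ by monotone convergence.

For (c), suppose that $W(\mu)>0$. By (b), $\mu\ge\omega_1p_\lambda$ on $K$ for some $\omega_1>0$ and $\lambda\ne0$. If $\lambda_a>0$, then $\mu(ra)\ge\omega_1e^{-|\lambda|}\lambda_a^r/r!$ for all $r\ge1$, so (4) fails. Conversely, if $r!\mu(ra)\ge t^r$ for some $t>0$ and all $r\ge1$, then a unit atom at $te_a$ is feasible. ∎

## 4 Establishing a label-free learning bound

Let $q(N)$ be the number of clusters of composition $N\neq0$, divided by $n$. Then $\mathrm{FP}/n=\sum_Nf(N)q(N)$. The histogram is the image $\tau_*q$ of $q$ under $\tau$. The normalized number of pieces of type $a$ whose companions have composition $N$ is
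$$G_a(N)=(N_a+1)\,q(N+e_a).$$

**Definition.** A function $q\ge0$ on nonzero compositions is *$\gamma$-Poissonian* if there are finite measures $\rho_a$ on $\Lambda$ such that, for all $a$ and $N$,
$$\Big|G_a(N)-\int\mathrm{Poi}_\lambda(N)\,d\rho_a\Big|\le\gamma,\qquad\Big|\sum_{N'}G_a(N')-\rho_a(\Lambda)\Big|\le\gamma .$$
Let $W_\gamma(\mu)$ be the supremum of $\sum_Nf(N)q(N)$ over $\gamma$-Poissonian $q$ with $\tau_*q=\mu$.

The bound is obtained in three steps:

- Lemma 2 shows that fitted pseudo-labelings are nearly Poissonian.
- Lemma 3 compares $W_\gamma$ with $W$.
- Theorem 1 combines the two.

### 4.1 Preliminary lemmas.

**Lemma 2 (L2).** Suppose that $d\log(en)+\log(1/\delta)\le\varepsilon n$. With probability at least $1-\delta$, the following holds for every $h\in\mathcal H$ and every $\pi$ fitted by $h$ with at most $\varepsilon n$ outliers. Put
$$A=\|\nu_\pi\|+\|\nu_{\pi^*}\|,\qquad\gamma=C_0A\,\varepsilon^{1/80},\tag{5}$$
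where $C_0$ depends only on the number of cameras.

(a) The composition histogram $q$ of $\pi$ is $\gamma$-Poissonian.

(b) On a second, independent sample of $n$ identities, $h$ fits some $\pi'$ with $\nu_{\pi'}(k)\ge\nu_\pi(k)-\gamma$ for all $k$.

*Proof.* Note that $A\ge1$. If $\varepsilon>2^{-20}$, a large $C_0$ gives $\gamma\ge A$, and both claims hold with $\rho_a=0$ and $\pi'$ empty. Otherwise set
$$L=\lfloor\varepsilon^{-1/20}\rfloor,\qquad T=L^3,\qquad D=L^4,\qquad M=Tn.$$
Draw a population of $M$ independent identities and condition on it. Take the two samples $S,S'$ to be disjoint, uniformly random $n$-subsets of the population.

*Step 1: removing hubs.* Set aside the identities with more than $L$ images. By Sauer's lemma, $\mathcal H$ induces at most $(LM)^{2d}$ link patterns on the remaining images. For each pattern, let $\Gamma$ be the graph that joins two remaining identities when some of their images are linked.

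Fix a maximal subgraph $\Gamma'$ of $\Gamma$ with degrees at most $D$. Let $U$ be the set of vertices of $\Gamma'$-degree $D$, and $V$ the set of other vertices. By maximality, every $\Gamma$-edge inside $V$ belongs to $\Gamma'$.

A *fragment* is a connected component of the link graph inside one identity of $V$. For a fragment $F$ and another identity $j\in V$, let $t(F,j)\in K\cup\{0\}$ be the type of the set of images of $j$ that are linked to some image of $F$. The *profile* $N^F$ and the *intensity* $\lambda^F$ are given, for $b\in K$, by
$$N^F_b=\#\{j\in S\cap V:t(F,j)=b\},\qquad\lambda^F_b=\frac1T\,\#\{j\in V:t(F,j)=b\}.$$
Let $\rho_a$ put mass $1/M$ at $\lambda^F$ for each fragment $F$ of type $a$.

*Step 2: concentration.* Consider the following counts, each divided by $n$:

- $g_a(N)$, the sampled fragments of type $a$ and profile $N$, and also the totals $\sum_Ng_a(N)$;
- $u_k$, the components of the link graph on the images of $S\cap V$ that are cliques of type $k$;
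- $z$, the identities of $U\cap S$ with fewer than $L/2$ $\Gamma'$-neighbours in $S$.

For each pattern, only $\exp(O(L^5))$ of these statistics can be nonzero. Adding or removing one identity changes each by at most $L(D+1)/n\le2L^5/n$.

First let $S$ contain each identity independently with probability $1/T$. By McDiarmid's inequality, a statistic deviates from its mean by more than $x$ with probability at most $2\exp(-x^2n/(2L^{13}))$. Conditioning on $|S|=n$ multiplies probabilities by at most $M+1$, because $n$ is the most likely size.

Now take a union bound. With probability at least $1-\delta$, all statistics of all patterns, on both $S$ and $S'$, are within $O(L^9\sqrt\varepsilon)=O(1/L)$ of their means under independent sampling.

The mean of $z$ is at most $4/L$, by Chebyshev's inequality for $\mathrm{Bin}(D,1/T)$. A Bernoulli and a Poisson variable of mean $1/T$ can be coupled to differ with probability at most $T^{-2}$. So the law of $N^F$ is within total variation $D/T^2=L^{-2}$ of $\mathrm{Poi}_{\lambda^F}$. There are at most $LM$ fragments, and therefore
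$$g_a(N)=\int\mathrm{Poi}_\lambda(N)\,d\rho_a+O(1/L),\qquad\sum_Ng_a(N)=\rho_a(\Lambda)+O(1/L),\qquad z=O(1/L).\tag{6}$$

*Step 3: comparing with $\pi$.* Call a sampled identity *touched* if it contains an outlier, or if one of its sampled $\Gamma'$-neighbours does. Call it *bad* if it is touched or lies outside $V$. There are $O(nA/L)$ bad identities, for the following reasons.

- At most $(D+1)\varepsilon n=O(n/L)$ identities are touched.
- At most $nA/L^2$ have more than $L$ images.
- For an untouched identity, each sampled $\Gamma'$-neighbour yields an ordered pair of images in one cluster. There are at most $nA$ such pairs. So at most $2nA/L+nz$ sampled identities of $U$ are untouched.

By the Cauchy–Schwarz inequality, the bad identities contain $O(nAL^{-1/2})$ images, among them all outliers. Call a cluster *regular* if it meets no bad identity. Then $O(nAL^{-1/2})$ clusters are irregular. A second use of Cauchy–Schwarz shows that $O(nAL^{-1/4})$ images lie outside regular clusters.

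Take a regular cluster and an image of $S\cap V$ linked to one of its members. That image belongs to the member's identity or to a $\Gamma'$-neighbour of it. Hence it is not an outlier, and it lies in the cluster. A regular cluster is therefore a component of the link graph on $S\cap V$, and it is a clique. Its pieces are fragments, and the profile of each piece is the composition of the other pieces.

Consequently $G_a(N)$ and $g_a(N)$ differ by $O(AL^{-1/4})$, and so do their totals. Together with (6), this proves (a). Also,
$$\nu_\pi(k)\le u_k(S)+O(AL^{-1/2})\le u_k(S')+O(AL^{-1/2}).$$
Taking the clique components on $S'\cap V$ as the clusters of $\pi'$ proves (b). ∎

Lemma 2 describes a cluster from the viewpoint of each piece, with a separate measure for each type. The next lemma shows that these measures come from a single mixture.

**Lemma 3 (L3).** If $\gamma_j\to0$ and $\|\mu_j-\mu\|\to0$, with $\mu_j\geq 0$ and $\|\mu\|<\infty$, then $\limsup_jW_{\gamma_j}(\mu_j)\le W(\mu)$.

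*Proof.* Take nearly optimal $q_j$, with measures $\rho_{a,j}$, along a subsequence that realizes the limit superior. Each type has finitely many compositions. So along a further subsequence $q_j\to q$ pointwise, with $\tau_*q=\mu$. Since $\|\mu_j\|\to\|\mu\|$, Scheffé's lemma gives convergence in $\ell^1$ with weights $|\tau(N)|^2$. In particular $\sum fq_j\to\sum fq$.

Define $G_a$ from $q$. The mixtures $\int\mathrm{Poi}_\lambda\,d\rho_{a,j}$ converge to $G_a$ pointwise and in total mass, hence in $\ell^1$.

*Each $G_a$ is a Poisson mixture.* By a diagonal argument, we may assume that $\rho_{a,j}\to\rho_a$ weakly on the compact space $[0,\infty]^K$, for every $a$. For a finite $B\subset K$ and $t\in(0,1]^B$, passing to the limit gives
$$\sum_NG_a(N)\prod_{b\in B}(1-t_b)^{N_b}=\int e^{-\sum_{b\in B}t_b\lambda_b}\,d\rho_a .$$
The case $B=\emptyset$ shows that the total masses agree. Letting $t\downarrow0$ then shows that each $\lambda_b$ is finite almost everywhere. So $G_a$ and the $\rho_a$-mixture of product Poisson laws have the same finite-dimensional marginals, and they are equal. Since $G_a$ is carried by finitely supported $N$, the Borel–Cantelli lemma gives $|\lambda|<\infty$ almost everywhere.

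The same formula shows that a finite measure on $\Lambda$ is determined by its Poisson mixture, by uniqueness of Laplace transforms.

*The mixtures are compatible.* For $a\ne b$,
$$\int\mathrm{Poi}_\lambda(N)\,\lambda_b\,d\rho_a=(N_b+1)G_a(N+e_b)=(N_a+1)(N_b+1)\,q(N+e_a+e_b).$$
The right side is summable in $N$ and symmetric in $a,b$. Hence $\lambda_b\,d\rho_a=\lambda_a\,d\rho_b$.

The measure $\rho=\sum_b\rho_b$ has mass at most $\|\mu\|$. Summing over $b$ gives $|\lambda|\,d\rho_a=\lambda_a\,d\rho$. On $\Lambda\setminus\{0\}$, put $d\omega=d\rho/|\lambda|$, so that $d\rho_a=\lambda_a\,d\omega$ there. If $N_a\ge1$, then
$$N_a\,q(N)=G_a(N-e_a)=N_a\int\mathrm{Poi}_\lambda(N)\,d\omega+\rho_a(\{0\})\,\mathbf 1_{N=e_a}.$$
Thus $q(N)\ge\int\mathrm{Poi}_\lambda(N)\,d\omega$ for all $N\ne0$, so $\omega$ is feasible for $W(\mu)$. Equality holds when $N$ has at least two pieces, and $f(N)=0$ otherwise. By (3),
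$$\sum_Nf(N)q(N)=\frac12\int s(\lambda)^2\,d\omega\le W(\mu).\qquad∎$$

### 4.2 The learning bound.

**Theorem 1.** Consider any target domain, and suppose that $d\log(en)+\log(1/\delta)\le\varepsilon n$. With probability at least $1-\delta$, every fitted pseudo-labeling with at most $\varepsilon n$ outliers satisfies
$$\mathrm{FP}(\pi)\le n\,W_\gamma(\nu_\pi),$$
with $\gamma$ as in (5).

In particular, suppose that $d\log n=o(n)$, and fix $\mu\geq0$ with $\|\mu\|<\infty$ and a sequence $\zeta_n\to0$. With probability tending to one, every fitted $\pi$ with at most $\zeta_nn$ outliers and $\|\nu_\pi-\mu\|\le\zeta_n$ satisfies
$$\mathrm{FP}(\pi)\le n\big(W(\mu)+o(1)\big).$$
This holds uniformly over all classes and all domains with a given design.

*Proof.* The first claim is L2(a) together with the definition of $W_\gamma$. For the second, take $\delta=1/n$ and $\varepsilon=\zeta_n+2d\log(en)/n$. By the law of large numbers, $\|\nu_{\pi^*}\|\le2\|\nu\|$ with probability tending to one. Then $\gamma\to0$ uniformly, and L3 applies. ∎

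## 5 The exact minimax error of UDA re-ID

Let $\mathcal R_n(\eta)$ be the infimum, over all learners, of the worst expected error on $\eta$-admissible instances with designs $\nu,\nu_S$ and VC dimension at most $d$. A learner receives both samples and knows $\mathcal H$, the designs, $n$ and $\eta$. It may be randomized and may output any set of pairs.

**Theorem 2.** Fix $\eta\in[0,1]$. Let $n\to\infty$ with $d/\log n\to\infty$, $d\log n/n\to0$ and $d/m\to0$. Then
$$\boxed{\ \mathcal R_n(\eta)\longrightarrow\min\{\eta,\ w(\nu)\}.\ }$$
For $\eta=1$, the limit is $w(\nu)$ for every sequence $m\ge0$.

The limit is attained by a Pseudo-Labeling rule that does not use $\eta$. Its verifier also achieves error at most $\min\{\eta,w(\nu)\}+o_P(1)$ on a fresh sample of $n$ unseen identities, without retraining.

### 5.1 Proof of the upper bound.

Let $\zeta_n=(\mathbb E\|\nu_{\pi^*}-\nu\|)^{1/2}$. It depends only on $\nu$ and $n$, and it tends to zero by dominated convergence. The rule returns any pair $(\hat h,\hat\pi)$ with $\hat h\in\mathcal H$ such that:

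- $\hat h$ fits $\hat\pi$;
- $\|\nu_{\hat\pi}-\nu\|\le\zeta_n$;
- $\hat h$ links every same-identity pair of the source sample.

If no such pair exists, it outputs no links.

By Markov's inequality, $\|\nu_{\pi^*}-\nu\|\le\zeta_n$ with probability tending to one. On this event $(h^*,\pi^*)$ is feasible. Moreover $\hat\pi$ has $n\sum_k|k|(\nu_{\pi^*}(k)-\nu_{\hat\pi}(k))\le2\zeta_nn$ outliers. By (1), $|\mathrm{FP}-\mathrm{FN}|\le\zeta_nn$. It therefore suffices to bound either kind of error.

*False links.* Theorem 1 gives $\mathrm{FP}\le n(W(\nu)+o(1))$ with probability tending to one. This step does not use the source.

*Missed links.* Consider the average number of same-identity pairs that $h$ rejects per source identity. Among identities with at most $r$ images, the rejections at a fixed pair of positions form a class of VC dimension at most $d$. By the VC bound, the expected supremum over $\mathcal H$ of the deviation of this average from its mean is at most
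$$O\big(r^2\sqrt{d/m}\big)+\sum_{|k|>r}|k|^2\nu_S(k).$$
This tends to zero when $r$ grows slowly, so $\mathcal D_S^+(\hat h=-1)=o_P(1)$. By (2) and the same uniform convergence on the target, $\hat h$ rejects at most $nQ(\nu)(\eta+o_P(1))$ true target pairs.

Every other missed pair contains an outlier. For every $r$, there are at most
$$2r\zeta_nn+n\sum_{|k|>r}|k|^2\nu_{\pi^*}(k)$$
such pairs, so their number is $o_P(n)$.

Thus $\mathrm{err}\le\min\{\eta,w(\nu)\}+o_P(1)$. The error is always at most a constant plus $Q(\nu_{\pi^*})/Q(\nu)$, which is uniformly integrable. So the bound also holds in expectation.

*Unseen identities.* By L2(b), with probability tending to one, $\hat h$ fits on the fresh sample some $\pi'$ with $\nu_{\pi'}(k)\ge\nu(k)-o(1)$ for all $k$. Discard surplus clusters so that at most $\lfloor n\nu(k)\rfloor$ of type $k$ remain. Then $\|\nu_{\pi'}-\nu\|\to0$ by dominated convergence.

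At test time, use the pseudo-labeling fitted by $\hat h$ whose histogram is closest to $\nu$. The bounds above are uniform over $\mathcal H$, so they apply to it. ∎

### 5.2 Proof of the lower bound.

We hide the true partition among many decoys that have the same conditional law. Assume that $\min\{\eta,w(\nu)\}>0$, and fix a positive $v$ below this value. By L1(b), after scaling the weights down, there are $\omega_1,\dots,\omega_r>0$ and nonzero finitely supported $\lambda^1,\dots,\lambda^r$ such that
$$\nu_0:=\nu-\sum_j\omega_jp_{\lambda^j}\ge0\ \text{ on }K,\qquad\frac12\sum_j\omega_js(\lambda^j)^2=vQ(\nu).$$
Put $\beta_j=\omega_j(1-e^{-|\lambda^j|})$, $\beta_0=1-\sum_{j\ge1}\beta_j$ and $n_j=\lceil\omega_jn\rceil$.

*Step 1: the instance.* An image consists of a camera index and $J$ codes in $[0,1]$, where $J$ is chosen in Step 3. The verifier $h_u$ links two images when their $u$-th codes agree. The class $\{h_1,\dots,h_J\}$ has VC dimension at most $\log_2J$.

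Choose $t$ uniformly in $\{1,\dots,J\}$. For each $u\ne t$ and each $j\ge1$, draw a pool of $n_j$ independent uniform codes. Given these choices, a target identity belongs to block $j$ with probability $\beta_j$. It is built from *fragments*, which here are groups of images that share all their codes.

- In block $0$, it is a single fragment with fresh uniform codes and a type drawn from $\nu_0/\beta_0$.
- In block $j\ge1$, its fragments have a composition drawn from $\mathrm{Poi}_{\lambda^j}$, conditioned to be nonzero. They share one fresh uniform $t$-th code. For each $u\ne t$, each fragment draws its $u$-th code independently and uniformly from pool $(u,j)$.

A source identity is a single fragment with fresh codes and a type drawn from $\nu_S$.

The target design is $\nu$, and $h_t$ is almost surely correct on both domains. Two verifiers can disagree on a same-identity pair only if it joins two fragments. By (3), such pairs have mass $v$ under $\mathcal D_T^+$. They have mass $0$ under $\mathcal D_S^+$. So every instance is $\eta$-admissible, and it suffices to bound the error on average over $t$ and the pools.

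Let $\Phi$ list the numbers of fragments of each type in each block $j\ge1$. Enumerate the fragments of each block and type in random order. Let $\Pi_u$ be their partition according to the $u$-th code. For a partition $\Pi$, let $b(\Pi)$ list its numbers of classes in blocks $1,\dots,r$, and put $b=b(\Pi_t)$.

We give the learner $(\Phi,b,\Pi_1,\dots,\Pi_J)$. Both samples can be simulated from these data without knowing $t$. Indeed, the code values are independent and uniform, and block $0$ depends on the rest only through $b$.

*Step 2: the truth looks like a decoy.* Let $R=R_\Phi$ be the law of the partition obtained by throwing the fragments of each block $j$ independently and uniformly into $n_j$ boxes. Given $t$, $\Phi$ and $\Pi_t$, the other partitions are independent with law $R$.

Consider an auxiliary experiment, with law $\mathbb P'$. For each $j$, fill $n_j$ boxes with independent $\mathrm{Poi}_{\lambda^j}$ compositions. By Poisson splitting, the partition into boxes has law $R$ given $\Phi$. Given the numbers $b$ of nonempty boxes, their compositions are independent Poisson vectors conditioned to be nonzero, exactly as for the true identities.

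So, given $b$, the pair formed by $\Phi$ and the partition has the same law in both experiments. It follows that $\Pi_t$ has law $R(\cdot\mid b)$ given $(\Phi,b)$. Writing $R(b)=R\{\Pi:b(\Pi)=b\}$, we obtain
$$\mathbb P(t,\Phi,b,\Pi_1,\dots,\Pi_J)=\frac{\mathbb P(\Phi,b)}{J\,R(b)}\ \mathbf 1_{b(\Pi_t)=b}\prod_{u=1}^JR(\Pi_u).\tag{7}$$

Let $\mathcal J=\{u:b(\Pi_u)=b\}$. Equation (7) has two consequences. Given the learner's data, $t$ is uniform on $\mathcal J$. Given $(\Phi,b,\mathcal J)$, the partitions $(\Pi_u)_{u\in\mathcal J}$ are independent with law $R(\cdot\mid b)$.

*Step 3: there are many decoys.* Call $b$ *typical* if $|b_j-\beta_jn|\le\sqrt{n\log n}$ for all $j\geq 1$. By Chebyshev's inequality, this has probability tending to one. Under $\mathbb P'$, the $b_j$ are independent binomials with means $\beta_jn+O(1)$ and variances $\Theta(n)$. We use the standard estimate
$$\mathbb P\big(\mathrm{Bin}(n',\theta)=x\big)\ge\frac{e^{-n'\mathrm{KL}(x/n'\|\theta)}}{n'+1}\ge\frac1{n'+1}\exp\Big(-\frac{(x-n'\theta)^2}{n'\theta(1-\theta)}\Big).\tag{8}$$
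It gives $\mathbb P'(b)\ge p_0$ for all typical $b$, with $p_0=n^{-O(1)}$. For each typical $b$,
$$\mathbb P\big(R_\Phi(b)<p_0/n\ \big|\ b\big)=\frac{\mathbb E'\big[R_\Phi(b)\,\mathbf 1_{R_\Phi(b)<p_0/n}\big]}{\mathbb P'(b)}\le\frac1n .$$

Take $J=\lceil n^3/p_0\rceil$. Given $(\Phi,b)$, the variable $|\mathcal J|-1$ has law $\mathrm{Bin}(J-1,R(b))$. Hence $|\mathcal J|\ge n$ with probability tending to one. Also $\log_2J=O(\log n)\le d$ for large $n$.

*Step 4: the true links cannot be found.* Let $e$ range over pairs of images in distinct fragments of blocks $1,\dots,r$. Let $E_u$ be the set of such pairs linked by $h_u$. Then $\mathbb E|E_t|=nvQ(\nu)$, and $|E_t|/\mathbb E|E_t|\to1$ in $L^1$.

Let $r_e$ be the probability that $e$ is linked under $R(\cdot\mid b)$. Let $p_e$ be the fraction of $u\in\mathcal J$ with $e\in E_u$. By Step 2, $p_e$ is the posterior probability that $e$ is a true link.

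Let $\mathcal G$ be the event that the following three conditions hold:

- $|\mathcal J|\ge n$;
- $\sum_er_e\le n\log n$;
- each block and type with $\lambda_a^j>0$ has at least half its expected number of fragments.

This event is determined by $(\Phi,b,\mathcal J)$. Its probability tends to one, by Step 3, the identity $\mathbb E\sum_er_e=\mathbb E|E_t|=O(n)$, and the law of large numbers.

The law $R(\cdot\mid b)$ is invariant under permutations of fragments with the same block and type. On $\mathcal G$, each value $r_e$ is therefore shared by $\Omega(n^2)$ pairs, so $r_e=O(\log n/n)$. Thus, on $\mathcal G$,
$$\mathbb E\Big[\sum_ep_e^2\ \Big|\ \Phi,b,\mathcal J\Big]\le\sum_er_e\Big(r_e+\frac1n\Big)=O(\log^2n).$$

Let $\hat E$ be the set of pairs $e$ that the learner outputs. Then $|\hat E|\le\mathrm{FP}+|E_t|$. Using $p_e\le1/\log n+p_e^2\log n$, we get
$$\mathbb E\big[|\hat E\cap E_t|\,\mathbf 1_{\mathcal G}\big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{e\in\hat E}p_e\Big]\le\frac{\mathbb E\,\mathrm{FP}+\mathbb E|E_t|}{\log n}+O(\log^3n).$$
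Since $\mathrm{FN}\ge(|E_t|-|\hat E\cap E_t|)\mathbf 1_{\mathcal G}$, it follows that
$$\mathbb E\max\{\mathrm{FP},\mathrm{FN}\}\ge(1-o(1))\,\mathbb E|E_t|-O(\log^3n).\tag{9}$$
Hence $\liminf\mathcal R_n(\eta)\ge v$, for any number of source identities. Letting $v$ increase to $\min\{\eta,w(\nu)\}$ completes the proof of Theorem 2. ∎

### 5.3 Learning with no labels and an unknown design.

**Corollary 1.** There is one learner, using only $\mathcal H$, $d$ and the unlabeled target images, with the following property. For every design $\nu$, if $d\log n=o(n)$ and some $h^*\in\mathcal H$ is almost surely correct on the target, then
$$\frac{\mathrm{FP}+\mathrm{FN}}{nQ(\nu)}\le2w(\nu)+o_P(1).$$
So its error tends to zero whenever $\nu$ satisfies (4). If (4) fails, then in the regime of Theorem 2 no label-free learner has vanishing worst-case expected error, even one that knows $\nu$ and $n$.

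*Proof.* Let $I$ be the number of images, and put $\xi=(d\log(eI)/I)^{1/240}$. Let $\mu_\pi=(n/I)\nu_\pi$, which can be computed without knowing $n$. Among fitted $\pi$ with no outliers and $\|\mu_\pi\|\le1/\xi$, choose $\hat\pi$ to maximize
$$Q(\mu_\pi)-2W_\xi(\mu_\pi).$$

The ratio $I/n$ converges to the mean size of an identity. Hence $\xi\to0$, and $\pi^*$ is a candidate with probability tending to one.

Apply Theorem 1 with $\delta=1/n$ and $\varepsilon=2d\log(en)/n$. With probability tending to one, every candidate has $\gamma=O(\xi^{-1}\xi^3)\le\xi$. The quantity $W_\gamma(\mu)$ is nondecreasing in $\gamma$ and homogeneous of degree one in $(\gamma,\mu)$. So every candidate satisfies $\mathrm{FP}(\pi)\le I\,W_\xi(\mu_\pi)$. By (1) and the choice of $\hat\pi$,
$$\mathrm{FP}+\mathrm{FN}=I\big(Q(\mu_{\pi^*})-Q(\mu_{\hat\pi})\big)+2\,\mathrm{FP}\le2I\,W_\xi(\mu_{\pi^*}).$$
By L3, the right side is at most $2nW(\nu)+o_P(n)$. The remaining claims follow from L1(c) and Theorem 2. ∎

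### 5.4 The optimal rate for identities of bounded size.

**Theorem 3.** Suppose that every target identity has at most $\ell$ images, where $\ell\ge2$.

(a) With probability at least $1-\delta$, every fitted $\pi$ whose clusters have size at most $\ell$ satisfies
$$\mathrm{FP}(\pi)\le C_\ell\,n\Big(\frac{\mathrm{out}(\pi)+d\log(en)+\log(1/\delta)}{n}\Big)^{1/\ell},$$
where $\mathrm{out}(\pi)$ is its number of outliers.

(b) Suppose also that there is one camera and that $\nu(1),\dots,\nu(\ell)>0$. There are positive constants depending only on $\nu$ such that, for large $n$, for $C_1\log n\le d\le n$, and for every $m\geq 0$,
$$C_2\,(d/n)^{1/\ell}\le\mathcal R_n(1)\le C_3\,(d\log n/n)^{1/\ell}.$$

*Proof of (a).* Implicit constants depend only on $\ell$. Draw the sample $S$ from a population of $M=n^2$ identities. As in L2, we may analyze independent sampling at rate $1/n$, at the cost of a factor $M+1$ in probabilities.

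Fix one of the at most $(\ell M)^{2d}$ link patterns, and two positions $u,v\le\ell$. For distinct identities, draw an arc $i\to j$ when image $u$ of $i$ is linked to image $v$ of $j$. Fix a maximal subdigraph $\Gamma'$ with total degrees at most $n$, and write its number of arcs as $yM$. The set $U$ of its vertices of degree $n$ has size at most $2yn$. Every arc outside $\Gamma'$ meets $U$.

A *star* is a vertex together with $\ell$ of its out-neighbours in $\Gamma'$. Let $\sigma$ be the expected number of stars under sampling at rate $1/(2n)$. If $y\ge\ell$, convexity gives
$$\sigma\ge M(y/\ell)^\ell(2n)^{-\ell-1}=\Omega\big(n(y/n)^\ell\big).$$

Janson's inequality [19, Theorem 2.18] bounds the probability of sampling no star by $\exp(-\sigma^2/\bar\Delta)$. Here $\bar\Delta$ is the sum, over ordered pairs of intersecting stars including equal ones, of the probability that both are sampled. Stars are connected and degrees are at most $n$. So a given star meets $O(n^j)$ stars that add $j$ new vertices. Hence $\bar\Delta=O(\sigma)$, and the probability is at most $e^{-c_\ell\sigma}$ for some $c_\ell>0$.

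Suppose that at most $x$ vertices meet all stars in $S$. Keeping each vertex of $S$ with probability $1/2$ then destroys all stars with probability at least $2^{-x}$. So the supposed event has probability at most $2^xe^{-c_\ell\sigma}$.

The identities that contain an outlier do meet all stars in $S$, since otherwise some cluster would have $\ell+1$ images. Therefore, for $t\ge1$, with probability at least $1-e^{-t}$ we have $c_\ell\sigma\le\mathrm{out}(\pi)+t$ for all the relevant $\pi$. This gives
$$y\le\ell+O\Big(n\big((\mathrm{out}(\pi)+t)/n\big)^{1/\ell}\Big).\tag{10}$$

Next, $\mathbb P(|U\cap S|\ge x)\le(2y)^x/x!$ for integers $x$. The probability that $S$ contains $x$ disjoint arcs of $\Gamma'$ is at most $y^x/x!$. So with probability at least $1-2e^{-t}$, the set $U\cap S$ and the endpoints of a maximal matching of $\Gamma'[S]$ have $O(y+t)$ vertices in total.

These vertices meet every sampled arc. Among identities without outliers, each lies on at most $2\ell$ arcs, so there are $O(y+t)$ arcs between such identities. The other identities take part in at most $\ell^2\,\mathrm{out}(\pi)$ false links.

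Take a union bound over patterns and positions, with $t=O(d\log(en)+\log(1/\delta))$. Summing over positions and using (10) proves (a) when $\mathrm{out}(\pi)+t\le n$. Otherwise (a) follows from $\mathrm{FP}\le\ell^2n$.

*Proof of (b).* For the upper bound, consider the fitted pseudo-labelings with no outliers and clusters of size at most $\ell$, and choose one with the most links. Since $\pi^*$ is a candidate, (1) gives $\mathrm{FN}\le\mathrm{FP}$. Now apply (a) with $\delta=1/n$.

For the lower bound, repeat Sec. 5.2 with block $0$ and one other block, whose fragments are single images. Put $\nu_{\min}=\min_{i\le\ell}\nu(i)$. Use intensity $\lambda=c'(d/n)^{1/\ell}$, with a small constant $c'\le1/2$, and weight $\omega_1=\nu_{\min}/\lambda$.

Condition the Poisson size $N$ of an identity of block $1$ to lie in $\{1,\dots,\ell\}$, and put $\beta_1=\omega_1\mathbb P(1\le N\le\ell)$. Since $\omega_1\mathbb P(N=i)\le\nu_{\min}$ for $1\le i\le\ell$, block $0$ can complete the design to $\nu$. Define $b(\Pi)=\infty$ when a class has more than $\ell$ images. Step 2 is then unchanged.

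In the auxiliary experiment, no box exceeds size $\ell$ with probability $\exp(-O(n\lambda^\ell))$. Given this event, $b$ is binomial with mean $\beta_1n+O(1+n\lambda^{\ell+1})$ and variance $\Theta(n)$. By (8), Step 3 holds with
$$p_0=\exp\big(-O(n\lambda^\ell+\log n)\big).$$
So $\log_2J\le d$ when $c'$ is small and $C_1$ is large.

Finally, there are $\Theta(n)$ fragments in expectation, $\mathbb E|E_t|=\Theta(n\lambda)=\Omega(\sqrt n)$, and $\mathrm{Var}|E_t|\le\ell^2\mathbb E|E_t|$. So Step 4 applies, and (9) gives an expected error of $\Omega(\lambda)$. ∎

## 6 Reading the bounds as good practices

### 6.1 The Poisson term: $w(\nu)$.

This term depends only on how many images each identity leaves in each camera. The following examples follow from L1 and the definition of $W$. All but the first are for one camera.

| Images per identity | Poisson mass |
|---|---|
| Bounded, for example at most one per camera | $0$ |
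| $\nu(r)\propto\theta^r/(r!)^\alpha$ with $\alpha>1$ | $0$ |
| The same family with $0<\alpha\le1$ | positive |
| Always an odd number | $0$ |
| Poisson, geometric or another mixed Poisson law, conditioned to be positive | $1$ |

The fourth row shows that the criterion is not only a condition on tails. Truncating a Poisson law at $\ell$ changes $w$ from $1$ to $0$. Theorem 3 explains this jump: learning becomes possible, but the exponent $1/\ell$ deteriorates as $\ell$ grows.

### 6.2 The source term: $\eta$.

The two kinds of data control different errors. Source labels bound the missed links by $\eta$, and the target histogram bounds the false links by $w(\nu)$. Aligning the histogram makes the two errors asymptotically equal, so the smaller bound applies to both.

This answers the question of [1] in the limiting minimax sense. If $\eta<w(\nu)$, discarding the source labels raises the error from $\eta$ to as much as $w(\nu)$. If $\eta\ge w(\nu)$, no amount of source data improves on label-free learning.

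### 6.3 The resulting good practices.

- **Align cluster sizes.** Use the histogram, resolved by camera, as the alignment criterion.
- **Limit the images per identity at collection time.** Any bound makes $w(\nu)=0$, and a smaller bound gives a faster rate.
- **Keep outliers few.** The certificate allows any filter, but it weakens with the number of discarded images.
- **Regularize.** The certificate applies when $d\log n$ is small compared with $n$.
- **Keep the source when $\eta<w(\nu)$.**

## 7 Conclusion

For realizable UDA re-ID, the limiting minimax error is the smaller of the domain discrepancy and the Poisson mass of the target design. When that mass is zero, a fitted pseudo-labeling with the right histogram is asymptotically correct, with no labels and no assumption on how its errors arise.

These results are statistical, and they have not been tested experimentally. The learners search over $\mathcal H$, and we do not show that gradient-based training finds the same solutions. The lower bounds are worst-case over classes and domains. Independence between identities is essential, and the exponent in (5) has not been optimized. Theorem 1 and Theorem 3(a) hold without realizability, but the exact minimax error in that setting remains open.
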